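# The Second-Order Regret of Bandits of Known Shape and Unknown Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller samples sequentially from $N\ge2$ populations. The outcomes of population $i$ follow a known symmetric log-concave shape, stretched over an unknown interval $[a_i,b_i]$. For the uniform shape, Cowan and Katehakis gave a policy whose regret exceeds the Burnetas–Katehakis term $\mathbf M_{\rm BK}\ln n$ by at most $(\ln n)^{2/3+o(1)}$. We show that this remainder is in fact bounded above by a constant, but that no such improvement is possible for general shapes.

Every policy with a locally uniform polylogarithmic regret guarantee must pay a second term, proportional to $\ln n$ times the bias of the sample minimum. A UCB policy attains this term with the same constant. For the Beta$(\kappa,\kappa)$ shape, the optimal remainder is positive and of order $(\ln n)^{1-1/\kappa}$ below an explicit threshold on the gap, and is $O(\ln\ln n)$ above it. For the standard smooth bump and small gaps, it has order $\ln n/\ln\ln n$.

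## 1. Introduction and Summary

### 1.1 Main Model

A *shape* is a probability density $\phi(z)=\phi(0)e^{-\psi(z)}$, where $\psi$ is even, convex and continuously differentiable on $(-1,1)$, and $\psi=+\infty$ elsewhere. The controller knows $\phi$, and hence the family
$$\mathcal F=\{f_{\mu,w}:\mu\in\mathbb R,\ w>0\},\qquad f_{\mu,w}(x)=\frac1w\,\phi\Big(\frac{x-\mu}{w}\Big).$$
Bandit $i$ produces i.i.d. outcomes $X^i_1,X^i_2,\dots$ from an unknown $f_i=f_{\mu_i,w_i}$, independently of the other bandits. Its support has endpoints $a_i=\mu_i-w_i$ and $b_i=\mu_i+w_i$. The minimum and maximum of its first $t$ outcomes are $\hat a^i_t$ and $\hat b^i_t$. The model of Cowan and Katehakis (2015) is the case $\psi=0$ on $(-1,1)$.

Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $\Delta_{\min}$ be the smallest positive $\Delta_i$. If a policy $\pi$, possibly randomized, samples bandit $i$ a total of $T^i_\pi(n)$ times in $n$ rounds, its regret is
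$$R_\pi(n)=\sum_i\Delta_i\,\mathbf E[T^i_\pi(n)].$$

### 1.2 Preliminaries and Background

One integrability condition is imposed throughout.

**Assumption 1.** For every $c\in(0,1]$,
$$\int_0^1\big(1+\psi(1-cu)\big)\,\psi'(1-cu)\,\phi(1-u)\,du<\infty .$$

Let $Z$ have density $\phi$, and put $g(y)=y\psi'(y)$. Convexity gives $0\le\psi\le g$. So for any random variable $Y$ and any $c>0$,
$$1-|Y|\ge c(1-|Z|)\quad\Longrightarrow\quad \mathbf E\big[g(Y)+g(Y)\psi(Y)+\psi(Y)^2\big]<\infty. \tag{1}$$

A policy is *uniformly fast* (UF) if $R_\pi(n)=o(n^\alpha)$ for every $\alpha>0$ at every instance. Write $\mathbf I$ for Kullback–Leibler divergence. Burnetas and Katehakis (1996), extending Lai and Robbins (1985), showed that UF policies satisfy $\liminf_n R_\pi(n)/\ln n\ge \mathbf M_{\rm BK}$, where
$$\mathbf M_{\rm BK}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{J_i},\qquad J_i=\inf\{\mathbf I(f_i,f_{\mu,w}):\mu\ge\mu^*,\ w>0\}.$$

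Our subject is the *remainder* $R_\pi(n)-\mathbf M_{\rm BK}\ln n$. A lower bound on it needs some uniformity over instances. Indeed, Theorem 4 shows, for the uniform shape, that a UF policy can save any prescribed $o(\ln n)$ amount at every instance.

**Definition.** A policy is *polylogarithmically fast* (PF) if for every compact $\mathcal K\subset\mathbb R\times(0,\infty)$ there are $C,p>0$ such that
$$R_\pi(n)\le C\,(\ln n/\Delta_{\min})^p$$
for all $n\ge3$ and all instances that have a sub-optimal bandit and all $(\mu_i,w_i)\in\mathcal K$.

This relaxes the "uniformly super-fast" condition of Garivier, Ménard and Stoltz (2019). The policy of Cowan and Katehakis is PF, by their finite horizon bound. For two bandits, our results are as follows, with explicit constants $C>0$.

| Shape $\phi(z)$, up to a factor | Gap | Least remainder of a PF policy |
|---|---|---|
| $1$ | any | between $-O(\ln\ln n)$ and $O(1)$ |
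| $(1-z^2)^{\kappa-1}$, $\kappa>1$ | below a threshold | $\sim C(\ln n)^{1-1/\kappa}$ |
| $(1-z^2)^{\kappa-1}$, $\kappa>1$ | above the threshold | $\pm O(\ln\ln n)$ |
| $\exp(-1/(1-z^2))$ | small | $\sim C\ln n/\ln\ln n$ |

We do not determine the coefficient of $\ln\ln n$, or the remainder exactly at the threshold.

For the uniform shape, the best earlier remainder known to us is $O((\ln n)^{2/3})$, proved for Thompson sampling by Lee, Chiang and Sugiyama (2023). Garivier, Ménard and Stoltz (2019) proved a general lower bound of $-O(\ln\ln n)$. For outcomes in a known interval, that order is attained by Honda and Takemura (2015). The table shows that the true second term can be positive and almost of first order, even in a smooth two-parameter family with finite Fisher information. We know of no earlier lower bound of this kind.

The closest idea we know is in Ramdas (2026, Lemma 5(b)). There, alternatives that omit a short piece of the true support lower the first-order growth rate of e-processes in a specially built countable family.

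Our proofs use the change of measure of Lai and Robbins, the data-processing argument of Garivier, Ménard and Stoltz, and the mixture confidence sequences of Robbins (1970). Splitting a likelihood ratio into a random walk and a perturbation is standard in nonlinear renewal theory (Woodroofe, 1982). We quote two facts about a random walk $S_t$ with $S_0=0$ and i.i.d. square-integrable steps of mean $m$.

- **Kingman (1962).** If $m<0$, then $\mathbf E\sup_{t\ge0}S_t\le \operatorname{Var}(S_1)/(2|m|)$.
- **Lorden (1970).** If $m>0$ and $y\ge0$, then $\mathbf E\min\{t:S_t>y\}\le y/m+\mathbf E[S_1^2]/m^2$.

## 2. Optimal UCB Policies for a Known Shape

### 2.1 The B-K Constant and the Endpoint Term

Fix a sub-optimal bandit $i$. We drop its index when no confusion can arise. Put
$$D=\frac{\Delta}{w},\qquad \omega=\mu^*-a=w(1+D),\qquad Z_j=\frac{X_j-\mu}{w},\qquad Y_j=\frac{\mu^*-X_j}{\omega}=\frac{D-Z_j}{1+D}.$$
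A generic pair $(Z,Y)$ satisfies
$$1-Y=\frac{1+Z}{1+D},\qquad 1+Y=\frac{1-Z+2D}{1+D}, \tag{2}$$
so (1) applies to $Y$.

The members of $\mathcal F$ with mean $\mu^*$ are $q_v=f_{\mu^*,\,\omega/v}$, for $v>0$. Up to a constant not depending on $v$,
$$\ln q_v(X)=\ln v-\psi(vY).$$
The left endpoint of $q_1$ is $a$. For $v>1$, the density $q_v$ misses part of the support of $f$, so $\mathbf I(f,q_v)=\infty$. Define
$$h(v)=\ln v-\mathbf E\psi(vY)\quad(0<v\le1),\qquad \lambda=\lambda(D)=1-\mathbf E\,g\Big(\frac{D-Z}{1+D}\Big).$$

**Lemma 1.** *The function $h$ has a unique maximizer $v_0\in(0,1]$, and $J=\mathbf I(f,q_{v_0})\in(0,\infty)$. We have $v_0=1$ if and only if $\lambda\ge0$. If $\lambda\le0$, then $h'(v_0)=0$.*

*Moreover, for each $\tilde f\in\mathcal F$ with mean at least $\mu^*$, there are $v>0$ and $\alpha\in(0,1]$ such that*
$$\ln(f/q_v)\le\alpha\ln(f/\tilde f)\quad\text{on }(a,b). \tag{3}$$

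*Proof.* The function $h$ is strictly concave and tends to $-\infty$ at $0$. By dominated convergence, $h'(v)=(1-\mathbf Eg(vY))/v$, one-sidedly at $v=1$. Thus $h'(1)=\lambda$, which gives the claims about $v_0$.

For each $x$, $\ln f_{\mu,w}(x)$ is concave in the coordinates $(1/w,\mu/w)$. The segment from $f$ to $\tilde f$ in these coordinates contains a density of mean $\mu^*$, which gives (3). Taking expectations in (3) shows that $J=\inf_v\mathbf I(f,q_v)=\mathbf I(f,q_{v_0})$. This is finite by (1), and positive because $q_{v_0}\ne f$. ∎

When $\lambda>0$, the closest alternative would be narrower still, were it not required to cover the point $a$. A finite sample only requires it to cover $\hat a_t$. We measure this slack by
$$V_t=\frac{\hat a_t-a}{\omega}=1-\max_{j\le t}Y_j,\qquad \beta(t)=\int_{-1}^1\mathbf P(Z>z)^t\,dz\quad(t>0).$$
For integer $t$, the bias of $\hat a_t$ is $w\beta(t)$, and $\mathbf EV_t=\beta(t)/(1+D)$. With $\lambda_i=\lambda(D_i)$, define the *endpoint term*
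$$B_i(n)=\frac{\max(\lambda_i,0)}{(1+D_i)J_i}\;k\,\beta(k),\qquad k=k_i(n)=\frac{\ln n}{J_i}. \tag{4}$$
Always $B_i(n)=o(\ln n)$. For the uniform shape, $\lambda=1$, $J=\ln(1+D)$ and $\beta(t)=2/(t+1)$, so $B_i(n)$ is bounded.

### 2.2 A Second-Order Optimal UCB Policy

Fix a probability measure $\Pi$ on $\mathbb R\times(0,\infty)$ with a positive continuous density. Let
$$L^i_t(\mu,w)=\prod_{j\le t}f_{\mu,w}(X^i_j),\qquad \bar L^i_t=\int L^i_t\,d\Pi,\qquad \gamma_n=(n+2)\ln^2(n+2).$$

**Policy UCB-Shape: $\pi^*$.**

i) Begin with one sample from every bandit.

ii) For $n\ge N$, choose $\pi^*(n+1)$ to maximize $u^i(n,T^i_{\pi^*}(n))$, where
$$u^i(n,t)=\sup\big\{\mu:\ \text{for some } w,\ \ L^i_s(\mu,w)>\bar L^i_s/\gamma_n\ \text{ for all }1\le s\le t\big\}$$
and $\sup\emptyset=-\infty$. Any rule may be used for ties.

## 3. The Lower Bound and the Optimality Theorem

### 3.1 Main Results

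In the following statements the instance is fixed and $n\to\infty$. The main result is the lower bound.

**Theorem 1.** *For every PF policy $\pi$ and every sub-optimal bandit $i$,*
$$\mathbf E[T^i_\pi(n)]\ge\frac{\ln n}{J_i}+(1-o(1))B_i(n)-O(\ln\ln n).$$
*This remains true if the policy is told the horizon $n$.*

**Theorem 2.** *The policy $\pi^*$ is PF, and $R_{\pi^*}(n)/\ln n\to\mathbf M_{\rm BK}$ at every instance. For every sub-optimal $i$ with $\lambda_i\neq0$,*
$$\mathbf E[T^i_{\pi^*}(n)]\le\frac{\ln n}{J_i}+(1+o(1))B_i(n)+O(\ln\ln n).$$

Before proving these, we evaluate the endpoint term in two classes of examples. Write $\exp_j$ and $\ln_j$ for $j$-fold iterates, with $\exp_0(x)=x$.

**Theorem 3.** *The following shapes satisfy Assumption 1.*

*(i) Let $\phi(z)\propto(1-z^2)^{\kappa-1}$ with $\kappa>1$, and let $U\sim{\rm Beta}(\kappa,\kappa)$. The equation*
$$\mathbf E\,\frac{1-U}{U(U+D)}=\frac{2\kappa-1}{\kappa-1}$$
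*has a unique positive root $D_\kappa$, and $D_\kappa<1$. The function $\lambda(D)$ is positive for $0<D<D_\kappa$ and negative for $D>D_\kappa$. If $D_i<D_\kappa$, then*
$$B_i(n)\sim\frac{2\,\Gamma(1+1/\kappa)\,\lambda_i}{(1+D_i)J_i}\left(\frac{\kappa\,\Gamma(\kappa)^2}{\Gamma(2\kappa)}\right)^{1/\kappa}\left(\frac{\ln n}{J_i}\right)^{1-1/\kappa}.$$

*(ii) Let $\phi(z)\propto\exp\big(-\exp_j(1/(1-z^2))\big)$ for an integer $j\ge0$. Then $\lambda(D)>0$ for all small $D>0$. Whenever $\lambda_i>0$,*
$$B_i(n)\sim\frac{\lambda_i}{2(1+D_i)J_i^2}\cdot\frac{\ln n}{\ln_{j+2}n}.$$

*Proof.* (i) Near $0$, the integrand in Assumption 1 is $O(u^{\kappa-2}\ln(1/u))$, which is integrable.

Here $g(y)=(\kappa-1)\big(\frac1{1-y}+\frac1{1+y}-2\big)$. Take $U=(1+Z)/2$. Then $1-U$ has the same law as $U$, and $\mathbf E[1/U]=(2\kappa-1)/(\kappa-1)$. By (2),
$$2\lambda(D)=(2\kappa-1)(1-D)-(\kappa-1)\,\mathbf E\frac{1+D}{U+D}=D\left[(\kappa-1)\,\mathbf E\frac{1-U}{U(U+D)}-(2\kappa-1)\right].$$
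The bracket is continuous and strictly decreasing in $D$, and it is negative at $D=1$. As $D\downarrow0$, it tends to $+\infty$ if $\kappa\le2$, and to $2(2\kappa-1)/(\kappa-2)>0$ if $\kappa>2$. This proves the claims about $D_\kappa$.

As $u\downarrow0$, $\mathbf P(U\le u)\sim c_\kappa u^\kappa$ with $c_\kappa=\Gamma(2\kappa)/(\kappa\Gamma(\kappa)^2)$. Substitute $u=xt^{-1/\kappa}$ in $\beta(t)=2\int_0^1\mathbf P(U>u)^t du$. Dominated convergence gives $\beta(t)\sim2\Gamma(1+1/\kappa)(c_\kappa t)^{-1/\kappa}$, and (4) finishes the proof.

(ii) At $1-cu$, each of $\psi,\psi',\psi''$ is at most $C(\exp_j(1/(cu)))^C$. On the other hand, $\phi(1-u)\le C\exp(-\exp_j(1/(2u)))$. These bounds give Assumption 1, and they justify differentiating $\lambda$ under the expectation on $0\le D\le1$.

Integration by parts gives $\lambda(0)=1+\int z\phi'(z)\,dz=0$. The function $g'$ is odd, and positive on $(0,1)$. Hence
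$$\lambda'(0)=-\mathbf E[(1+Z)g'(-Z)]=\mathbf E[Zg'(Z)]>0.$$

Let $F(u)=\mathbf P(1+Z\le u)$. For $\delta,u\in(0,1)$,
$$\delta u\,\phi(1-(1-\delta)u)\le F(u)\le u\,\phi(1-u).$$
Therefore $\ln_{j+1}(1/F(u))\sim1/(2u)$ as $u\downarrow0$. It follows that $2(1+D)V_t\ln_{j+1}t\to1$ in probability. The variables $V_t/\mathbf EV_t$ are uniformly integrable by Proposition 2 in Section 4, so $\beta(t)\sim1/(2\ln_{j+1}t)$. ∎

For example, $\kappa=2$ gives $\lambda(D)=3D[(1+D)^2\ln(1+1/D)-D-2]$ and $D_2\approx0.46$.

**Remark.** Cowan and Katehakis prove a finite horizon bound of the form $R_\pi(n)\le\mathbf M_{\rm BK}\ln n+C(\ln n)^\alpha$, with $C$ locally bounded by a power of $1/\Delta_{\min}$. For any shape, a bound of this form makes the policy PF, since Pinsker's inequality gives $J_i\ge\min(D_i,1)^2/2$. Consequently, their exponents $3/4$ and $2/3$ are out of reach of every policy when $\kappa>4$ and $\kappa>3$, respectively. For the shapes in (ii), every exponent $\alpha<1$ is out of reach.

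### 3.2 Proofs of Theorems 1 and 2

Both proofs split the log-likelihood ratio into the same two parts. The first part is
$$W_t=\sum_{j\le t}\ln\frac{f(X_j)}{q_{v_0}(X_j)}.$$
This is a random walk with drift $J$, and its steps have finite variance by (1).

The second part is the gain from fitting the width of the alternative to the sample. Let $H_t(v)=\sum_{j\le t}[\ln v-\psi(vY_j)]$, and set
$$A^{\rm in}_t=\sup_{v_0\le v\le2}H_t(v)-H_t(v_0),\qquad A^{\rm out}_t=\sup_{0<v\le v_0}H_t(v)-H_t(v_0),\qquad A_t=\max(A_t^{\rm in},A_t^{\rm out}).$$
These quantities are nonnegative, and
$$\sup_{0<v\le2}\prod_{j\le t}\frac{q_v(X_j)}{f(X_j)}=e^{A_t-W_t}. \tag{5}$$

**Lemma 2.** *Let $\sigma=\sigma_n$ be nonnegative integer random variables, not necessarily stopping times, with $\sigma/k\to1$ in probability.*

*(a) $\mathbf EA^{\rm in}_\sigma\ge(1-o(1))JB(n)$.*

*(b) If $\lambda\ne0$ and $\sigma\le Kk$ for a constant $K$, then $\mathbf E[A_\sigma;\ \sigma\ge k/2]\le(1+o(1))JB(n)+O(\ln k)$.*

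*(c) For every value of $\lambda$, $A_t/t\to0$ in probability.*

*Proof.* Suppose first that $\lambda\le0$. Then $B(n)=0$, so (a) is trivial. Since $(\ln v)''\le-1/4$ on $(0,2]$,
$$H_t(v)-H_t(v_0)\le(v-v_0)H_t'(v_0)-\frac t8(v-v_0)^2\le\frac{2H_t'(v_0)^2}{t}.$$
By Lemma 1, $H_t'(v_0)$ is a centered random walk, so the strong law gives (c). If $\lambda<0$, then $v_0<1$ and the steps of this walk are bounded. Doob's $L^2$ inequality then gives $\mathbf E\max_{k/2\le t\le Kk}A_t=O(1)$, which proves (b).

From now on $\lambda>0$, so $v_0=1$. Choose integers $k_-,k_+\sim k$ with $\mathbf P(k_-\le\sigma\le k_+)\to1$. By Proposition 2 and (4),
$$\lambda k\,\mathbf EV_{k_\pm}\sim JB(n). \tag{6}$$

*Lower bound on $A^{\rm in}$.* Fix $\rho\in(0,1)$. For $\delta>0$, put
$$Y_j^\delta=|Y_j|+\min\{\delta,\ \rho(1-|Y_j|)\}.$$
Then $1-Y^\delta\ge(1-\rho)(1-|Y|)$. By (1) and dominated convergence, $\mathbf Eg(Y^\delta)\to1-\lambda$ as $\delta\downarrow0$. Fix $\delta<\rho D/(1+D)$ so small that $1-\delta-\mathbf Eg(Y^\delta)>\rho\lambda$.

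Let $s=\rho V_{k_+}$, and suppose that $s\le\delta$. For every $j\le k_+$ we have $s\le\rho(1-|Y_j|)$. This follows from the definition of $V_{k_+}$ if $Y_j\ge0$, and from (2) if $Y_j<0$. Hence $(1+s)|Y_j|\le Y_j^\delta$, and convexity gives
$$\psi((1+s)Y_j)-\psi(Y_j)\le s\,g(Y_j^\delta).$$
Since $\ln(1+s)\ge(1-\delta)s$, we obtain, for $t\le k_+$,
$$A_t^{\rm in}\ge H_t(1+s)-H_t(1)\ge s\sum_{j\le t}\big(1-\delta-g(Y_j^\delta)\big).$$
By the strong law, and because $V_{k_+}\to0$, the inequality $A_\sigma^{\rm in}\ge\rho^2\lambda k_-V_{k_+}$ holds with probability tending to one. Proposition 2 and (6) give $\mathbf EA^{\rm in}_\sigma\ge(\rho^2-o(1))JB(n)$. Letting $\rho\uparrow1$ proves (a).

*Upper bound on $A^{\rm in}$.* If $1\le v\le2$ and $H_t(v)>-\infty$, then $v(1-V_t)<1$. Hence $v-1<vV_t\le2V_t$, and so $v\le\min(2,1+2V_t)$. By concavity of $H_t$,
$$A_t^{\rm in}\le\min(2,1+2V_t)\,V_t\,\max(H_t'(1),0)\le2tV_t. \tag{7}$$
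Here we used $H_t'(1)=\sum_{j\le t}(1-g(Y_j))\le t$.

Also, $H_t'(1)/t\to\lambda$ almost surely. So for each $\delta>0$, the inequality $A^{\rm in}_\sigma\le(\lambda+\delta)kV_{k_-}$ holds with probability tending to one. Where it fails and $\sigma\ge k/2$, we still have $A_\sigma^{\rm in}\le2KkV_{\lceil k/2\rceil}$. By Proposition 2, that event contributes $o(k\beta(k))$ to the expectation. Thus (6) gives
$$\mathbf E[A^{\rm in}_\sigma;\ \sigma\ge k/2]\le(1+o(1))JB(n). \tag{8}$$

*Upper bound on $A^{\rm out}$.* For $s\in[0,1]$, let $\chi_j(s)=\psi(Y_j)-\psi((1-s)Y_j)$. This is nondecreasing in $s$, and
$$0\le\chi_j(s)\le\min\{s\,g(Y_j),\ \psi(Y_j)\},\qquad H_t(1-s)-H_t(1)\le\sum_{j\le t}(\chi_j(s)-s).$$
Let $r=1-\lambda/2$. For $s\in[r^{l+1},r^l]$, the last sum is at most $\sum_{j\le t}(\chi_j(r^l)-r^{l+1})$. The steps of this walk have mean at most $-\lambda r^l/2$ and variance at most $r^l\,\mathbf E[g(Y)\psi(Y)]$. By Kingman's bound, its supremum has expectation at most $\mathbf E[g(Y)\psi(Y)]/\lambda$, for every $l\ge0$.

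A total of $O(\ln k)$ such intervals cover $[1/k,1]$. For $s\le1/k$ and $t\le Kk$, the sum is at most $k^{-1}\sum_{j\le Kk}g(Y_j)$, whose mean is at most $K$. Therefore
$$\mathbf E\max_{t\le Kk}A_t^{\rm out}=O(\ln k). \tag{9}$$
Now (8) and (9) give (b), while (7) and (9) give (c). ∎

**Proof of Theorem 1.** Write $T=T^i_\pi(n)$. We may restrict attention to those $n$ for which $\mathbf ET\le k+B(n)$. Along them, $\mathbf ET\le(1+o(1))k$.

*The alternatives.* Let $\epsilon=1/\ln n$, and let $\tilde f_l$ be the member of $\mathcal F$ with mean $\mu^*+\epsilon\omega/4$ and half-width $\omega(1+\epsilon)^l/2$. Keep those $l=1,\dots,\bar l$ for which the half-width is at most $4\omega/v_0$. Then $\bar l=O(\ln n)$.

For each $v\in[v_0,2]$, one of these half-widths lies between $(1+\epsilon)\omega/v$ and $(1+\epsilon)^2\omega/v$. For that $l$, Proposition 1 gives
$$q_v\le e^{3c_0\epsilon}\tilde f_l. \tag{10}$$

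Let $\mathbf Q_l$ be the law of the first $n$ rounds when $f_i$ is replaced by $\tilde f_l$, and let $\mathbf Q$ be the average of the $\mathbf Q_l$. The parameters of these instances lie in one compact set, independent of $n$. In each instance, every bandit other than $i$ has gap at least $\epsilon\omega/4$, so the regret is at least $(n\epsilon\omega/8)\,\mathbf Q_l(T\le n/2)$. The PF property therefore gives a constant $C$ such that, for large $n$,
$$\mathbf Q(T\le n/2)\le(\ln n)^C/n. \tag{11}$$

Let $\Lambda=\ln(d\mathbf P/d\mathbf Q)$ on the first $n$ rounds. By (10), $\mathbf P$-almost surely,
$$\Lambda=-\ln\Bigg(\frac1{\bar l}\sum_l\prod_{j\le T}\frac{\tilde f_l(X_j)}{f(X_j)}\Bigg)\le W_T-A^{\rm in}_T+3c_0\epsilon T+\ln\bar l. \tag{12}$$

*Concentration of $T$.* Fix $\delta\in(0,1)$. By (11),
$$\mathbf P\big(T\le(1-\delta)k,\ \Lambda\le(1-\delta/2)\ln n\big)\le n^{1-\delta/2}\,\mathbf Q(T\le n/2)\to0.$$
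On $\{T\le(1-\delta)k\}$, (12) gives $\Lambda\le\max_{t\le(1-\delta)k}W_t+O(\ln\ln n)$. By the strong law, this maximum is $(1-\delta+o(1))\ln n$. Hence $\mathbf P(T\le(1-\delta)k)\to0$.

Together with $\mathbf ET\le(1+o(1))k$, this implies $\mathbf E|T/k-1|\to0$. So Lemma 2(a) applies with $\sigma=T$.

*The second term.* Markov's inequality gives $\mathbf P(T>n/2)=O(k/n)$. By the data-processing inequality and (11),
$$\mathbf E\Lambda\ge\mathbf P(T\le n/2)\ln\frac1{\mathbf Q(T\le n/2)}-\ln2\ge\ln n-O(\ln\ln n).$$
The event $\{T\ge j\}$ is independent of $X_j$, so $\mathbf EW_T=J\,\mathbf ET$. Taking expectations in (12) yields
$$J\,\mathbf ET\ge\ln n+\mathbf EA^{\rm in}_T-O(\ln\ln n).$$
Lemma 2(a) now gives the bound. The argument never compares the decisions made for different horizons, so the policy may depend on $n$. ∎

**Proof of Theorem 2.** *Reduction to a stopping time.* The triangle
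$$\{(\mu',w'):2|\mu'-\mu|\le w'-w\le w/t\}$$
has area $w^2/(2t^2)$. On it, $L_t(\mu',w')\ge e^{-c_0}L_t(\mu,w)$ by Proposition 1. Therefore
$$L_t(\mu,w)\le C_1t^2\bar L_t, \tag{13}$$
with a constant $C_1\ge1$ that is uniform over compact parameter sets.

Let $\nu_0=\min\{j:Z_j\le-1/2\}$. This variable is geometric, with a law depending only on $\phi$. Call $t$ *decisive* if
$$t\ge\nu_0\qquad\text{and}\qquad W_t-A_t\ge\ln(C_1t^2\gamma_n).$$
Let $\tau$ be the first decisive $t$.

Since $Y_{\nu_0}\ge1/2$, every $q_v$ with $v>2$ vanishes at $X_{\nu_0}$. By (5), every $q_v$ therefore has likelihood at most $L_\tau(\mu,w)/(C_1\tau^2\gamma_n)$ after $\tau$ samples. By (3), the same bound holds for every member of $\mathcal F$ with mean at least $\mu^*$. By (13), this bound is at most $\bar L_\tau/\gamma_n$. Consequently,
$$u^i(m,t)\le\mu^*\qquad\text{for all }m\le n,\ t\ge\tau.$$

Now let $i^*$ be an optimal bandit. The ratio $\bar L^{i^*}_s/L^{i^*}_s(\mu^*,w_{i^*})$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $\gamma_m$ for all $s$, except with probability at most $1/\gamma_m$. The set of parameters in the definition of the index is open, because $\phi$ is lower semicontinuous. So outside the exceptional event, $u^{i^*}(m,t)>\mu^*$ for all $t$. It follows that
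$$\mathbf E[T^i_{\pi^*}(n)]\le\mathbf E\tau+\sum_{m\ge1}\gamma_m^{-1}=\mathbf E\tau+O(1). \tag{14}$$

*The PF property.* Let $d=\min(D,1)$. Markov's inequality and Proposition 3 give
$$\mathbf P(\tau>t)\le\mathbf P(\nu_0>t)+Cd^{-2}t\sqrt{\gamma_n}\,e^{-d^2t/16}\le C'nd^{-4}e^{-cd^2t}, \tag{15}$$
with constants uniform over compact parameter sets. Hence $\mathbf E\tau\le C''d^{-2}\ln(n/d)$ for $n\ge3$. By (14), $\pi^*$ is PF.

*The first term.* Fix the instance. By (15), there is $K\ge2$ such that $\mathbf E\max(\tau-Kk,0)=O(1)$. Let $\sigma=\min(\tau,\lfloor Kk\rfloor)-1$. Then $\mathbf E\tau\le\mathbf E\sigma+O(1)$, and $\sigma$ is not decisive.

Fix $\delta\in(0,1)$. A decisive $t$ has $W_t\ge\ln n$, so the strong law gives $\mathbf P(\tau\le(1-\delta)k)\to0$. By Lemma 2(c), $\lceil(1+\delta)k\rceil$ is decisive with probability tending to one. Thus $\sigma/k\to1$ in probability, and $\mathbf E\sigma\sim k$ by bounded convergence. With (14) and Theorem 1, this proves $R_{\pi^*}(n)/\ln n\to\mathbf M_{\rm BK}$.

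*The second term.* Now let $\delta=1/\ln k$, with $n$ large enough that $0<\delta<J$. Let $y=\ln(C_1K^2k^2\gamma_n)=\ln n+O(\ln\ln n)$, and define
$$\nu=\min\{t:W_t>y\},\qquad \Omega=\sup_{t\ge0}\big[(J-\delta)t-(W_{\nu+t}-W_\nu)\big].$$
We use three estimates:

- Lorden's bound gives $\mathbf E\nu\le y/J+O(1)$.
- The strong Markov property and Kingman's bound give $\mathbf E\Omega=O(\ln k)$.
- Kolmogorov's inequality gives $\mathbf P(\nu\le k/2)=O(1/k)$.

Suppose that $\sigma\ge\max(\nu,\nu_0)$. Since $\sigma$ is not decisive,
$$y+(J-\delta)(\sigma-\nu)-\Omega\le W_\sigma\le y+A_\sigma.$$
Hence, in all cases,
$$\sigma\le\nu+\nu_0+\frac{\Omega+A_\sigma\mathbf 1\{\sigma\ge k/2\}}{J-\delta}+\frac k2\,\mathbf 1\{\nu\le k/2\}.$$
For $\lambda\ne0$, Lemma 2(b) gives $\mathbf E\sigma\le k+(1+o(1))B(n)+O(\ln\ln n)$. The theorem follows from (14). ∎

### 3.3 The Uniform Shape

For the uniform shape the endpoint term is bounded, and the original index already does better than Theorem 2 guarantees. Let $\eta_n\ge0$ be nonincreasing with limit $0$. Let $\pi_\eta$ take three samples from every bandit and then maximize the index
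$$u_\eta^i(n,t)=\hat a^i_t+\tfrac12(\hat b^i_t-\hat a^i_t)\max\big\{1,\ e^{-\eta_n}n^{1/(t-2)}\big\}.$$
The choice $\eta\equiv0$ is the policy UCB-Uniform of Cowan and Katehakis.

**Theorem 4.** *For the uniform shape and every sub-optimal $i$,*
$$\mathbf E[T^i_{\pi_\eta}(n)]\le\frac{\ln n}{J_i+\eta_n}+O(1).$$
*In particular, UCB-Uniform has regret at most $\mathbf M_{\rm BK}\ln n+O(1)$.*

*Moreover, for any $r(n)=o(\ln n)$, there is one UF policy that satisfies $R_\pi(n)\le\mathbf M_{\rm BK}\ln n-r(n)$ for all large $n$, at every instance with a sub-optimal bandit.*

*Proof.* By round $m$ we mean the choice of $\pi_\eta(m+1)$. Call a random set of rounds *negligible* if its size has finite expectation.

Fix an optimal bandit $i^*$ and $0<\delta<\min(w_{i^*},\Delta_{\min}/4)$. By integrating the joint density of the two extremes, Cowan and Katehakis obtain, in the proof of their finite horizon bound,
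$$\mathbf P\big(u_0^{i^*}(m,t)<\mu^*-\delta\big)\le\tfrac12\,m^{-1-1/(t-2)}(1-\delta/w_{i^*})^t\qquad(t\ge3).$$
The right side is summable over $m\ge2$ and $t\ge3$.

Once $(e^{\eta_m}-1)w_{i^*}\le\delta$, the inequality $u_\eta^{i^*}(m,t)<\mu^*-2\delta$ implies $u_0^{i^*}(m,t)<\mu^*-\delta$. So the largest index is at least $\mu^*-2\delta$ outside a negligible set of rounds.

Suppose that a sub-optimal bandit $j$ with $t$ samples is chosen at a round $m$ outside this set. Then either $\hat a_t^j>a_j+\delta$, or $m^{1/(t-2)}\ge1+\delta/w_j$. The number of $t$ with the first property has finite expectation, and the second property forces $t\le2+C\ln m$. Hence there is an integrable random variable $\xi$ such that, for every $m$, at most $C'\ln m+\xi$ of the first $m$ samples are sub-optimal.

It follows that, outside a negligible set of rounds $m$, some optimal bandit has at least $m/(2N)$ samples. The index of that bandit is at least its midrange, and hence at least $\mu^*-(b-\hat b_{\lceil m/(2N)\rceil})/2$. For each bandit,
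$$\mathbf P\big(b-\hat b_{\lceil m/(2N)\rceil}>2m^{-1/2}\big)\le e^{-c\sqrt m},$$
which is summable. Thus the largest index is at least $\mu^*-m^{-1/2}$ outside a negligible set of rounds.

Put $k'=\ln n/(J+\eta_n)$. Suppose that bandit $i$, with $t>k'+2$ samples, is chosen at a round $m\le n$ outside this last set. Since $\mu^*-a=we^J$,
$$\hat a_t-a\ge w\Big(e^J-\max\{1,e^{-\eta_m}m^{1/(t-2)}\}\Big)-m^{-1/2}.$$
If $t\le m\le t^2$, the right side is at least $\Delta/2$ for large $n$. If $m>t^2$, we use
$$\frac{\ln m}{t-2}-\eta_m\le\frac{(J+\eta_n)k'}{t-2}-\eta_n\le\frac{Jk'}{t-2}$$
to see that the right side is at least $(wJ(t-2-k')-1)/t$.

Each value of $t$ accounts for at most one selection, and $\mathbf P(\hat a_t-a\ge x)\le e^{-tx/(2w)}$. So the expected number of these selections is at most
$$\sum_{t>k'+2}\Big(e^{-t\Delta/(4w)}+e^{1/(2w)-J(t-2-k')/2}\Big)=O(1).$$
This proves the bound. For the last assertion, take $\eta_n=\sup_{m\ge n}\sqrt{(1+|r(m)|)/\ln m}$. ∎

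## 4. Additional Proofs

**Proposition 1.** *Let $c_0=1+\psi(1/2)$. If $2|\mu'-\mu|\le w'-w\le\epsilon w$, then $f_{\mu,w}\le e^{c_0\epsilon}f_{\mu',w'}$ everywhere.*

*Proof.* Let $\alpha=1-w/w'\le\epsilon$, and take $x$ with $z=|x-\mu|/w<1$. Then $|x-\mu'|/w'\le(1-\alpha)z+\alpha/2$. Since $\psi$ is even, convex and nonnegative,
$$\psi((x-\mu')/w')\le\psi(z)+\epsilon\psi(1/2).$$
Finally, $w'/w\le e^\epsilon$. ∎

**Proposition 2.** *For every event $\mathcal E$,*
$$\mathbf E[V_t;\mathcal E]\le\mathbf E[V_t]\sqrt{2\mathbf P(\mathcal E)}.$$
*As $t\to\infty$, we have $\beta(t/2)=O(\beta(t))$, and $\beta(t')\sim\beta(t)$ whenever $t'\sim t$.*

*Proof.* A log-concave density has a log-concave survival function, so $G(x)=\mathbf P(V_t>x)=\mathbf P(V_1>x)^t$ is log-concave. Since $G(0)=1$, we have $G(x+y)\le G(x)G(y)$ for $x,y\ge0$. Integrating over both variables gives $\mathbf EV_t^2\le2(\mathbf EV_t)^2$. The first claim follows from the Cauchy–Schwarz inequality.

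For integers $s\le t$, we have $0\le V_s-V_t\le V_s\mathbf 1\{V_s\ne V_t\}$ and $\mathbf P(V_s\ne V_t)=1-s/t$. Hence
$$\big(1-\sqrt{2(1-s/t)}\big)\beta(s)\le\beta(t)\le\beta(s).$$
With the monotonicity of $\beta$, this gives $\beta(t')\sim\beta(t)$. Applying it a bounded number of times with $s/t\ge3/4$ gives $\beta(t/2)=O(\beta(t))$. ∎

**Proposition 3.** *Let $d=\min(D,1)$. There is a constant $C$, depending only on $\phi$, such that*
$$\mathbf E\,e^{(A_t-W_t)/2}\le Cd^{-2}e^{-d^2t/16}.$$

*Proof.* We bound the expected square root of the supremum in (5), splitting the range of $v$ at $v_1=1/(8\phi(0))$.

For $v\le v_1$ we have $q_v\le1/(8w)$, and $\int\sqrt{f/(8w)}\le1/2$ by the Cauchy–Schwarz inequality. These values of $v$ contribute at most $2^{-t}$.

Every $q_v$ gives mass $1/2$ to $(-\infty,\mu^*]$, while $f$ gives it mass $1/2+\int_0^d\phi\ge(1+d)/2$. Their total variation distance is therefore at least $d/2$, and
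$$\int\sqrt{fq_v}\le\sqrt{1-d^2/4}\le e^{-d^2/8}.$$
By Proposition 1, there is a grid of $O(d^{-2})$ points such that each $v\in[v_1,2]$ has a grid point $v'$ with $q_v\le e^{d^2/8}q_{v'}$. These values of $v$ contribute at most $Cd^{-2}e^{d^2t/16}e^{-d^2t/8}$. ∎

We close with the uncorrected Burnetas–Katehakis index $\hat a_t+\frac12(\hat b_t-\hat a_t)n^{1/t}$ for the uniform shape. Condition (C2) of Cowan and Katehakis requires that, for each $\epsilon>0$, this index falls below $\mu_i-\epsilon$ for some $t\le n$ only with probability $o(1/n)$. They conjectured that (C2) fails, and left open whether the policy is nevertheless optimal. Cowan, Honda and Katehakis (2015) disproved the analogous condition for normal bandits. The argument below uses clustered initial samples, as Honda and Takemura (2014) and Lee, Chiang and Sugiyama (2023) do for Thompson sampling.

**Proposition 4.** *Run the uncorrected index after $n_0\ge2$ samples from each bandit. Suppose that bandit 1 is the only optimal bandit and that $a_1<\mu_2$. Then (C2) fails, and the regret is at least $cn^{1/n_0}$ for some $c>0$ and all large $n$.*

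*Proof.* Let $\delta=\min\{(\mu_2-a_1)/4,\ w_2\}$. Consider the event
$$X^2_1\ge b_2-2\delta,\qquad X^1_1\le a_1+\delta,\qquad X^1_2,\dots,X^1_{n_0}\in[X^1_1,\ X^1_1+\delta n^{-1/n_0}].$$
Its probability is a positive constant times $n^{-1+1/n_0}$, which is not $o(1/n)$.

On this event, the index of bandit 2 is always at least its midrange, and so at least $\mu_2-\delta$. Through time $n$, the index of bandit 1 with $n_0$ samples is at most $a_1+3\delta/2<\mu_2-\delta$. So (C2) fails, and on this event bandit 1 receives only $n_0$ of the first $n$ samples. ∎

## References

- Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- Cowan, W., Honda, J. and Katehakis, M. N. (2015). Normal bandits of unknown means and variances. arXiv:1504.05823.
- Cowan, W. and Katehakis, M. N. (2015). An asymptotically optimal policy for uniform bandits of unknown support. arXiv:1505.01918.
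- Garivier, A., Ménard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44.
- Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.
- Honda, J. and Takemura, A. (2015). Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *J. Mach. Learn. Res.* 16.
- Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lee, J., Chiang, C.-K. and Sugiyama, M. (2023). The choice of noninformative priors for Thompson sampling in multiparameter bandit models. arXiv:2302.14407.
- Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* 41.
- Ramdas, A. (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
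- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* 41.
- Woodroofe, M. (1982). *Nonlinear Renewal Theory in Sequential Analysis.* SIAM.
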